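# A short convergence proof for a Hebbian discriminant rule: local in general, global for commuting scatter matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, elementary proof is given for a corrected form of the convergence theorem of Demir and Ozmehmet (2005), under their normalization $S_m\preceq I$. For every positive definite pair of scatter matrices with distinct generalized eigenvalues, the desired weights are, up to sign, the only stable equilibrium. For commuting pairs, the averaged rule with small steps converges from every start with a nonzero target component. For every other pair this global assertion fails for at least one neuron. Online convergence follows under the usual boundedness, noise and recurrence conditions.

*Keywords:* Linear discriminant analysis; Generalized eigenvalue problem; Hebbian learning; Convergence

## 1. Introduction

The features used in linear discriminant analysis are the leading generalized eigenvectors of a pair of scatter matrices $(S_b,S_m)$. Neural rules for computing them descend from the rule of Oja (1982) for the first principal component. Kung et al. (1994) extracted further components through lateral connections in the APEX network, and Chatterjee and Roychowdhury (1997) treated generalized eigenvectors with a non-local rule. Demir and Ozmehmet (2005), cited below as DO, gave a local rule of APEX type for the generalized problem. Their Theorem 1 asserts that the weights of neuron $j$ tend to the $j$th generalized eigenvector, and its output power to the $j$th eigenvalue.

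Other networks with lateral connections were studied through their equilibria by Leen (1991) and Hornik and Kuan (1992). Lipshutz and Lipshutz (2026) proved a global result for the flow of a different Hebbian network. We know of no proof of the theorem of DO besides theirs.

That proof passes to an averaged recursion, normalizes $S_m\preceq I$, and assumes a nonzero initial component along the target. It then separates the modes and solves for the eigenvalues of a $2\times2$ matrix. There are two gaps. The separation, from their Eq. (24) to Eq. (25), requires $S_b$ and $S_m$ to commute. Also, the matrix changes at every step, so its eigenvalues do not by themselves control the iteration.

**The theorem is in fact false without qualification**, so we prove a corrected statement. For the averaged recursion with small steps, we prove the global assertion, up to the unavoidable sign, for commuting pairs. We show that these are exactly the normalized pairs for which it holds for all neurons. For arbitrary normalized pairs we prove local convergence.

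Each of the two convergence proofs rests on one observation. In the commuting case, a change of variables turns the lateral update into weighted averaging, so a maximum of two numbers decreases. This handles the varying coefficients directly and needs no eigenvalue formulas. In the general case, the imaginary part of one scalar equation gives stability, with no separation of modes.

Section 2 fixes the notation and Section 3 contains the theorem and its proof. Section 4 illustrates the hypotheses, Section 5 treats the online rule, and Section 6 concludes.

## 2. The learning algorithm

Write $A=S_b$ and $B=S_m$. These are symmetric positive definite $N\times N$ matrices, with

$$Ae_k=\lambda_kBe_k,\qquad e_k^TBe_l=\delta_{kl},\qquad \lambda_1>\dots>\lambda_N>0 .$$

Neuron $j$ has feedforward weights $w\in\mathbb R^N$ and lateral weights $a\in\mathbb R^{j-1}$. Let $G$ have rows $e_1^T,\dots,e_{j-1}^T$, and put

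$$z=(w,a),\qquad q=w-G^Ta,\qquad \sigma=q^TAq .$$

Thus $\sigma$ is the output power, which DO write as $\sigma_j^2$. The averaged rule, their Eqs. (21)–(23), is

$$z(n+1)=z(n)+\eta_nf(z(n)),\qquad f(z)=(Aq-\sigma Bw,\;GAq-\sigma a). \tag{1}$$

The online rule uses observations $A_n,B_n$ in place of $A,B$.

Expand $w=\sum\theta_ke_k$ and $q=\sum x_ke_k$. Then $\theta_k=e_k^TBw$, with $x_k=\theta_k-a_k$ for $k<j$ and $x_k=\theta_k$ for $k\ge j$. In these coordinates,

$$\sigma=\sum_k\lambda_kx_k^2,\qquad f(z)=\Big(\sum_k(\lambda_kx_k-\sigma\theta_k)Be_k,\;\;(\lambda_kx_k-\sigma a_k)_{k<j}\Big). \tag{2}$$

The targets are $z^\pm=(\pm e_j,0)$. Both signs must be allowed because $f$ is odd. By the formula for $\sigma$, the limit $z(n)\to z^\pm$ is equivalent to the conclusion sought by DO:

$$w(n)\to\pm e_j\qquad\text{and}\qquad\sigma(n)\to\lambda_j . \tag{3}$$

## 3. The convergence analysis

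We keep three assumptions of DO. (A1) The first $j-1$ neurons are at their stationary values, as built into $G$. (A2) The steps satisfy $\eta_n>0$, $\eta_n\to0$ and $\sum\eta_n=\infty$. (A3) The pair is scaled so that $B\preceq I$.

**Theorem 1.** *Under (A1)–(A3), the following hold for the rule (1).*

*(a) All pairs. The points $z^\pm$ are asymptotically stable for $\dot z=f(z)$, and every other equilibrium is linearly unstable. If $|z(0)-z^\pm|$ and $\sup\eta_n$ are below a positive constant depending only on $A,B,j$, then (3) holds with the corresponding sign.*

*(b) Commuting pairs. Let $AB=BA$ and $\theta_j(0)\ne0$. Let $R\ge2$ bound all $|\theta_k(0)|$ and $|a_k(0)|$, and suppose that $\sup\eta_n\le(32R^2\sum_k\lambda_k)^{-1}$. Then (3) holds with the sign of $\theta_j(0)$.*

*(c) Sharpness. Let $AB\ne BA$. There are an index $j$ and a ball $K$ such that, for every $\varepsilon>0$, (3) fails with both signs for some start in $K$ with $\theta_j(0)\neq0$ and some steps $\eta_n\le\varepsilon$ satisfying (A2).*

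**Proof of (a).** At an equilibrium, (2) gives $\lambda_kx_k=\sigma\theta_k$ for all $k$, and $\lambda_kx_k=\sigma a_k$ for $k<j$. If $\sigma=0$, then $q=0$. If $\sigma>0$, then for $k<j$ we get $\theta_k=a_k$, hence $x_k=\theta_k=a_k=0$. In that case $z=(\pm e_i,0)$ and $\sigma=\lambda_i$ for some $i\ge j$.

Fix an equilibrium with power $\sigma$, and let $w,a,\theta_k,x_k$ now refer to a complex perturbation. The equations for an eigenvalue $s$ of the Jacobian $J$ are

$$sw=\sum_k(\lambda_kx_k-\sigma\theta_k)Be_k-2\sigma\theta_iBe_i,\qquad sa_k=\lambda_k(\theta_k-a_k)-\sigma a_k ,$$

where terms involving $i$ are omitted if $\sigma=0$. For $\operatorname{Re}s\ge0$, substitute $a_k=\lambda_k\theta_k/(s+\sigma+\lambda_k)$ and use $Bw=\sum\theta_kBe_k$. The equations become $T(s)w=0$, where

$$T(s)=s(I-B)+\sum_kc_k(s)\,Be_ke_k^TB,$$

$$c_k(s)=\begin{cases}s+\sigma-\lambda_k+\dfrac{\lambda_k^2}{s+\sigma+\lambda_k}=\dfrac{(s+\sigma)^2}{s+\sigma+\lambda_k},&k<j,\\[3mm] s+\sigma-\lambda_k+2\sigma\delta_{ki},&k\ge j.\end{cases}$$

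At $z^\pm$ we have $i=j$ and $\sigma=\lambda_j$. A nonzero solution $w$ would give

$$s\,w^*(I-B)w+\sum_kc_k(s)|\theta_k|^2=0, \tag{4}$$

with $w^*(I-B)w\ge0$ by (A3). Since $|s+\sigma+\lambda_k|>\lambda_k$, each $\operatorname{Im}c_k(s)$ is a positive multiple of $\operatorname{Im}s$. So (4) forces $s$ to be real. But for real $s\ge0$ every $c_k(s)$ is positive, contradicting (4). Hence all eigenvalues of $J$ have negative real part, and $z^\pm$ is asymptotically stable.

For the recursion, take $P\succ0$ with $PJ+J^TP=-I$, and put $h=z-z^\pm$ and $V(z)=h^TPh$. There is a $c>0$ such that, for small $h$ and $\eta$,

$$V(z+\eta f(z))=V(z)-\eta|h|^2+O(\eta|h|^3+\eta^2|h|^2)\le(1-c\eta)V(z).$$

Local convergence follows from $\sum\eta_n=\infty$.

At any other equilibrium, $e_j^TT(0)e_j=\sigma-\lambda_j<0$, whereas $T(s)\succ0$ for large real $s$. So $T(s)$ is singular for some $s>0$, and this $s$ is an eigenvalue of $J$. □

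**Proof of (b).** The matrix $B$ commutes with $B^{-1}A$, whose eigenvalues are simple. Hence $Be_k=\beta_ke_k$ with $0<\beta_k\le1$. Writing $\eta=\eta_n$, and $\Delta$ for the change in one step, we have

$$\Delta\theta_k=\eta\beta_k(\lambda_kx_k-\sigma\theta_k),\qquad \Delta a_k=\eta(\lambda_kx_k-\sigma a_k). \tag{5}$$

First consider a single step at which

$$\eta\sigma\le\tfrac12,\qquad \eta\lambda_1\le\tfrac12 . \tag{6}$$

*Case I ($k<j$).* Drop the index $k$ and set

$$u=\theta-\beta a,\qquad v=(1-\beta)a,\qquad m=\max(|u|,|v|),\qquad\mu=(1-\beta)\lambda .$$

Then $x=u-v$, and by (5) the next values of $u$ and $v$ are

$$u'=(1-\eta\beta\sigma)u+\eta\beta\sigma v,\qquad v'=(1-\eta\sigma-\eta\mu)v+\eta\mu u .$$

All four coefficients are nonnegative. The point $u'$ lies between $u$ and $v$, at distance at least $\eta\beta\sigma|x|$ from each, so $|u'|\le m-\eta\beta\sigma|x|$. Also $|v'|\le(1-\eta\sigma)m\le m-\frac12\eta\sigma|x|$. Since $\sigma\ge\lambda x^2$, we obtain

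$$\Delta m_k\le-\tfrac12\,\eta\,\beta_k\lambda_k|x_k|^3. \tag{7}$$

*Case II ($k\ge j$).* Here $\theta_k$ is multiplied by $1+\eta\beta_k(\lambda_k-\sigma)$, which lies in $[\frac12,\frac32]$. If $|\theta_k|\ge1$, then $\sigma\ge\lambda_k$ and this factor is at most $1$. So the step preserves the sign of $\theta_k$ and the bound $|\theta_k|\le R$.

Initially $m_k\le2R$ for $k<j$ and $|\theta_k|\le R$ for $k\ge j$. These bounds give $\sigma\le16R^2\sum\lambda_k$, hence (6), and the two cases show that they persist. They therefore hold for all $n$.

*The limits.* For $k<j$, (7) gives $\sum_n\eta_n|x_k(n)|^3<\infty$. Also $|\Delta x_k|\le C\eta$ for a constant $C$, because $u,v,\sigma$ are bounded. If $|x_k(n)|\ge2\varepsilon$, then $|x_k|$ stays at least $\varepsilon$ over steps of total size at least $\varepsilon/C$. The tail of the series from $n$ is then at least $\varepsilon^4/C$, which is impossible for large $n$. Thus $x_k\to0$.

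For $k\ge j$, ignore the coordinates that are identically zero and put $\ell_k=\beta_k^{-1}\log|\theta_k|$. Then

$$\Delta\ell_k=\eta\,(\lambda_k-\sigma+o(1)). \tag{8}$$

For $k>j$ this gives $\Delta(\ell_k-\ell_j)=\eta(\lambda_k-\lambda_j+o(1))$, so $\ell_k-\ell_j\to-\infty$. As $\ell_j$ is bounded above, $\theta_k\to0$.

Now $\sigma=\lambda_j\theta_j^2+o(1)$, so (8) reads $\Delta\ell_j=\eta(\lambda_j(1-\theta_j^2)+o(1))$. Fix $\varepsilon>0$. For large $n$ the increments of $\ell_j$ are smaller than $\varepsilon$, and outside $[-\varepsilon,\varepsilon]$ they move it towards $0$ by at least a fixed positive multiple of $\eta$. So $\ell_j$ enters that interval and afterwards stays in $[-2\varepsilon,2\varepsilon]$. Hence $\theta_j\to\operatorname{sgn}\theta_j(0)$ and $\sigma\to\lambda_j$.

Finally, for $k<j$ and large $n$, (5) gives $|a_k(n+1)|\le(1-\frac12\eta_n\lambda_j)|a_k(n)|+o(\eta_n)$. Therefore $a_k\to0$ and $\theta_k=x_k+a_k\to0$. □

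**Proof of (c).** Put $C_{lk}=e_l^TB^2e_k$, so that $Be_k=\sum_lC_{lk}e_l$. If this symmetric matrix were diagonal, the $e_k$ would be common eigenvectors of $A$ and $B$. Hence $C_{jk}\ne0$ for some $j<k$.

The point $z_0=(e_k/2,0)$ has $\theta_j=0$. By (2), one step takes it to a point $z_1$ with

$$\theta_j=\tfrac38\eta_0\lambda_kC_{jk}\ne0 .$$

Let $K$ be an open ball containing $z_0$ and $z^\pm$, and put $K^\pm=K\cap\{\pm\theta_j>0\}$. Choose steps $\eta_n\le\varepsilon$ satisfying (A2), with $\eta_0$ so small that $z_1\in K$.

Suppose that, for both sequences $(\eta_n)$ and $(\eta_{n+1})$, every start in $K^+\cup K^-$ converges to $z^+$ or $z^-$. For either sequence, the starts converging to a given target form an open set, by (a) and the continuity of finitely many steps. Since $K^\pm$ is connected and contains the fixed point $z^\pm$, all of $K^\pm$ converges to $z^\pm$.

Now perturb $z_0$ slightly, giving $\theta_j$ the sign opposite to that of $C_{jk}$. The perturbed point and its first iterate lie in opposite halves of $K$. Its orbit then converges to both $z^+$ and $z^-$, a contradiction. □

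The division into two cases and the comparison of mode $k$ with mode $j$ come from Kung et al. (1994) and DO. For $B=I$, our $u$ is the difference $\theta_k-a_k$ familiar from the analysis of APEX. The maximum norm for averaging schemes, the Barbalat-type argument for $x_k\to0$, and the imaginary-part test for real eigenvalues are standard tools. What we add is the pair $(u,v)$, which leads to (7), the identity (4), and part (c).

## 4. Examples

*The steps must be small.* Take $N=1$, $A=B=1$, $\eta_n=1/(n+1)$ and $w(0)=\sqrt2$. Then $w(n)=0$ for all $n\ge1$.

*The normalization cannot be dropped.* Take $A=\operatorname{diag}(10,5)$, $B=5I$ and $j=2$. At $z^\pm$ the Jacobian acts on $(\theta_1,a_1)$ by

$$\begin{pmatrix}5&-10\\2&-3\end{pmatrix},$$

whose eigenvalues are $1\pm2\mathrm i$. The target is unstable. The rescaling in (A3) must therefore be applied to the data on which the rule is run.

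*Assuming bounded weights does not repair the global assertion.* For a noncommuting $2\times2$ pair, the proof of (c) applies with $j=1$. In that case

$$\Delta|w|^2=2\eta\sigma(1-w^TBw)+\eta^2|f|^2 .$$

Every sufficiently large ball about the origin is thus invariant once the steps are small enough. For small $\varepsilon$, the failing orbit in (c) is bounded.

## 5. Application to the online rule

Write the online rule as $z(n+1)=z(n)+\eta_n(f(z(n))+\xi_n)$, where $\xi_n$ is the error caused by using $A_n,B_n$. DO remove this error by appealing to the assumptions of stochastic approximation theory. We use the following standard form of that step (Kushner and Clark, 1978, Theorem 2.3.1; see also Benaïm, 1996).

> Let $f$ be locally Lipschitz and let (A2) hold. Suppose that $z(n)$ is bounded and that, for every $\tau>0$,
> $$\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{i=n}^{p}\eta_i\xi_i\Big|:\ p\ge n,\ \sum_{i=n}^{p}\eta_i\le \tau\Big\}=0. \tag{9}$$
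> If $z(n)$ lies infinitely often in a compact subset of the domain of attraction of an asymptotically stable equilibrium of $\dot z=f(z)$, then $z(n)$ converges to that equilibrium.

For example, (9) holds on every bounded path along which $A_n\to A$ and $B_n\to B$, since then $\xi_n\to0$.

**Corollary 2.** *Assume (A1)–(A3), and consider a bounded path of the online rule that satisfies (9). If it returns infinitely often to a compact subset of the domain of attraction of $z^+$ or $z^-$, then (3) holds. If $AB=BA$, then (3) holds for one of the two signs if and only if $\theta_j(n)\not\to0$.*

**Proof.** The first assertion follows from Theorem 1(a) and the quoted result. For the second, it suffices to show that the flow takes every point with $\pm\theta_j>0$ to $z^\pm$.

In the proof of (b), the bounds on $m_k$, $\sigma$ and $\sum\eta_n|x_k|^3$ (for $k<j$) do not depend on the steps. Moreover, $|a_k|$ grows at most linearly in $\sum\eta_n$. These bounds pass to the flow, which is the limit of its Euler polygons on finite intervals. For $k<j$ we thus have $\int_0^\infty|x_k|^3dt<\infty$ with $\dot x_k$ bounded, so $x_k\to0$. The remaining limits follow as in (b), with (8) replaced by the exact equation $\dot\ell_k=\lambda_k-\sigma$. □

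The power may also be averaged over paths. Suppose that (3) holds almost surely, that $z(n)$ and $A_n$ are bounded by a constant, and that $E[A_n]\to A$. Then $q(n)^TA_nq(n)-e_j^TA_ne_j\to0$ boundedly, so $E[q(n)^TA_nq(n)]\to\lambda_j$.

## 6. Conclusion

For the averaged rule with $S_m\preceq I$ and small steps, we have shown (i) local convergence for all pairs, from the identity (4), (ii) convergence from every start with $\theta_j(0)\ne0$ for commuting pairs, from the inequality (7), and (iii) failure of the latter statement, for some neuron, for every other pair. The online rule converges under the conditions of Corollary 2. We have not settled whether, for noncommuting pairs, convergence holds from almost every start.
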